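# Finite-scenario optimality conditions in norm for robust multiobjective optimization problems in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a fuzzy Fritz John rule for weakly robust efficient solutions of uncertain multiobjective problems in arbitrary Asplund spaces. The rule involves finitely many scenarios, each with a single Fréchet subgradient, and its residual is small in the dual norm. The uncertainty set is compact, and the constraints need only be lower semicontinuous in the decision and upper semicontinuous in the parameter. The proof rests on an extension of the norm fuzzy rule for maximum functions from finite to compact index sets, obtained by a Perron-type argument. For uniformly Lipschitzian constraints and an arbitrary uncertainty set, we deduce an exact rule in which only the subgradients produced by infinitely many distinct scenarios are convexified. It sharpens a theorem of Saadati and Oveisiha under fewer assumptions.

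**Keywords** Robust multiobjective optimization · Optimality conditions · Supremum function · Fréchet subdifferential · Asplund space

**Mathematics Subject Classification (2020)** 49J52 · 90C29 · 90C34 · 90C46

## 1 Introduction

When the data of a problem are known only to lie in a prescribed set, *robust optimization* looks for decisions that are feasible in every scenario [1]. With several conflicting objectives this leads to *robust multiobjective optimization*. Solution concepts are discussed in [6], and nonsmooth optimality conditions in finite dimensions are given in [3].

Let $Z$ and $Y\ne\{0\}$ be Asplund spaces, let $f:Z\to Y$ be locally Lipschitzian, and let $K\subset Y$ be a pointed closed convex cone with nonempty interior. Given a nonempty *uncertainty set* $\mathcal U$ and functions $g_i:Z\times\mathcal U\to\mathbb R$, consider the uncertain problem
$$(\mathrm{UP})\qquad \min\nolimits_K f(z)\quad\text{s.t.}\quad g_i(z,u)\le0,\quad i=1,\dots,n,$$
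and its robust counterpart
$$(\mathrm{RP})\qquad \min\nolimits_K f(z)\quad\text{s.t.}\quad g_i(z,u)\le0\quad\forall u\in\mathcal U,\ i=1,\dots,n.$$
Put $T:=\{1,\dots,n\}\times\mathcal U$, and write $g_t:=g_i(\cdot,u)$ for $t=(i,u)$. The feasible set of (RP) is $F:=\{z\in Z\mid g_t(z)\le0\ \forall t\in T\}$.

**Definition 1.1.** A point $\bar z\in F$ is a *weakly robust efficient solution* of (UP), written $\bar z\in\mathcal S^w(RP)$, if $f(z)-f(\bar z)\notin-\operatorname{int}K$ for all $z\in F$.

Saadati and Oveisiha [15, Theorem 3.2] state that such a point admits multipliers $y^*\in K^+$ and $\mu\in\mathbb R^n_+$, not both zero, with
$$0\in\partial\langle y^*,f\rangle(\bar z)+\sum_{i=1}^n\mu_i\,\mathrm{cl}^*\mathrm{co}\bigcup_{u\in\mathcal U_i(\bar z)}\partial_zg_i(\bar z,u),\qquad \mu_i\max_{u\in\mathcal U}g_i(\bar z,u)=0. \tag{1.1}$$
Here $\mathcal U_i(\bar z)$ is the set of maximizers of $g_i(\bar z,\cdot)$. They assume that $\mathcal U$ is sequentially compact, that $g_i$ is uniformly Lipschitzian in $z$ and upper semicontinuous in $u$, and that $\partial_zg_i$ is weak* closed.

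The weak* closure in (1.1) comes from the calculus of supremum functions; see Clarke [4, Theorem 2.8.2] and, for subsmooth data, Zheng and Ng [16]. Mordukhovich and Nghia [13, Theorem 3.1] treated uniformly Lipschitzian families with an arbitrary index set, and Pérez-Aros [14, Theorem 3.8] treated lower semicontinuous families. Related formulae appear in [2, 11]. In [13, 14], a Fréchet subgradient of the supremum is approximated by finite combinations of subgradients of the data in the weak* topology, that is, along finitely many directions at a time. In a reflexive space, Mazur's theorem gives norm approximation after convexification. That argument is not available in a general Asplund space.

Our main purpose is to show that compactness of the uncertainty set gives norm approximation in every Asplund space, with no convexification of the individual subdifferentials. This is proved for maximum functions in Theorem 3.1. It leads to our main result, Theorem 3.2, a finite-scenario optimality condition that needs neither Lipschitz continuity of the constraints nor closedness of their subdifferentials. Passing to the limit gives an exact condition, Theorem 4.1, which assumes only uniform Lipschitz continuity.

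Under the hypotheses of [15], the exact condition is strictly stronger than (1.1) for strictly Lipschitzian $f$, and in particular when $\dim Y<\infty$. For other $f$ it contains a coderivative in place of $\partial\langle y^*,f\rangle$. Some such change is needed, since (1.1) can then fail (Remark 4.1).

Section 2 collects notation and auxiliary facts. Section 3 contains the fuzzy conditions, and Section 4 the exact necessary and sufficient ones.

## 2 Preliminaries

We follow the notation of [12]. All spaces are Asplund unless we say otherwise, so bounded sequences in their duals have weak* convergent subsequences. We write $B(z,r)$ for a closed ball, $\iota_\Omega$ for the indicator function of $\Omega$, $K^+$ for the dual cone, $\mathrm{cl}^*\mathrm{co}$ for the weak* closed convex hull, and $s^+:=\max\{s,0\}$. Lower and upper semicontinuity are abbreviated to lsc and usc.

The *Fréchet subdifferential* of $\theta$ at a point $z$ where it is finite is
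$$\widehat\partial\theta(z):=\Big\{z^*\in Z^*\ \Big|\ \liminf_{x\to z}\frac{\theta(x)-\theta(z)-\langle z^*,x-z\rangle}{\|x-z\|}\ge0\Big\},$$
and $\widehat N(z;\Omega):=\widehat\partial\iota_\Omega(z)$. The *limiting* constructions $\partial\theta$ and $N$ are the usual sequential weak* outer limits of these. The *normal coderivative* of $f$ is
$$D_N^*f(z)(y^*):=\{z^*\mid(z^*,-y^*)\in N((z,f(z));\operatorname{gph}f)\}.$$
The map $f$ is *strictly Lipschitzian* at $z$ if $(f(z_j+s_jv)-f(z_j))/s_j$ has a norm convergent subsequence whenever $v\in Z$, $z_j\to z$ and $s_j\downarrow0$.

**Lemma 2.1.**

(i) (See [12, Theorem 2.28].) *Let $\theta$ be lsc on $B(z,\rho)$, with finite infimum $m$ there, and let $\theta(z)<m+\sigma\rho$. Then there are $x$ and $x^*\in\widehat\partial\theta(x)$ with $\|x-z\|<\rho$, $\theta(x)<m+\sigma\rho$ and $\|x^*\|\le\sigma$.*

(ii) (See [12, Theorem 2.33].) *Let $\theta_1$ be Lipschitz and $\theta_2$ lsc around $z$. If $z^*\in\widehat\partial(\theta_1+\theta_2)(z)$ and $\sigma>0$, there are $x_j\in B(z,\sigma)$ and $x_j^*\in\widehat\partial\theta_j(x_j)$ with $\|z^*-x_1^*-x_2^*\|\le\sigma$.*

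(iii) (See [12, Lemma 2.37].) *Let $\theta$ be lsc around $z$ and $(z^*,0)\in\widehat N((z,\theta(z));\operatorname{epi}\theta)$. Then there are $z_j\to z$, $\alpha_j\downarrow0$ and $z_j^*\in\widehat\partial\theta(z_j)$ with $\theta(z_j)\to\theta(z)$ and $\|\alpha_jz_j^*-z^*\|\to0$.*

(iv) (See [12, Corollary 3.50].) *Let $\theta$ be Lipschitz on an open set $O\supset[z,z+v]$. If $\langle x^*,v\rangle\le\gamma$ for all $x\in O$ and $x^*\in\widehat\partial\theta(x)$, then $\theta(z+v)-\theta(z)\le\gamma$.*

The first scalarization formula below follows directly from the definitions. The second is [12, Theorem 3.28].

**Lemma 2.2.** *Let $f$ be Lipschitz around $z$.*

(i) *$z^*\in\widehat\partial\langle y^*,f\rangle(z)$ if and only if $(z^*,-y^*)\in\widehat N((z,f(z));\operatorname{gph}f)$.*

(ii) *If $f$ is strictly Lipschitzian at $z$, then $D_N^*f(z)(y^*)=\partial\langle y^*,f\rangle(z)$.*

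The next three lemmas are variants of standard facts. We prove them in the form needed later.

**Lemma 2.3.** *Let $\Phi:Z\to X$ be Lipschitz around $z$, and let $\xi$ be the support function of a nonempty weak\* compact convex set $\Delta\subset X^*$. Every $z^*\in\widehat\partial(\xi\circ\Phi)(z)$ is a norm limit of elements of $\widehat\partial\langle y_j^*,\Phi\rangle(z_j)$, where $y_j^*\in\Delta$ and $z_j\to z$.*

*In particular, if $\theta_1,\theta_2$ are Lipschitz, every element of $\widehat\partial\max\{\theta_1,\theta_2\}(z)$ is a norm limit of vectors $\lambda x_1^*+(1-\lambda)x_2^*$, where $\lambda\in[0,1]$ and $x_1^*,x_2^*$ are Fréchet subgradients of $\theta_1,\theta_2$ at points tending to $z$.*

*Proof.* The pair $(z^*,0)$ is a Fréchet subgradient of $(x,y)\mapsto\xi(y)+\iota_{\operatorname{gph}\Phi}(x,y)$ at $(z,\Phi(z))$. All subgradients of $\xi$ lie in $\Delta$. Lemmas 2.1(ii) and 2.2(i) therefore give $y^*\in\Delta$ and $x^*\in\widehat\partial\langle y_1^*,\Phi\rangle(x)$ with $\|x-z\|$, $\|x^*-z^*\|$ and $\|y_1^*-y^*\|$ arbitrarily small. Now apply Lemma 2.1(ii) to $\langle y^*,\Phi\rangle+\langle y_1^*-y^*,\Phi\rangle$, whose second term has an arbitrarily small Lipschitz constant.

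For the last assertion, take $\Phi=(\theta_1,\theta_2)$, let $\Delta$ be the unit simplex, and use Lemma 2.1(ii) once more. ∎

**Lemma 2.4.** *Let $z^*\in\widehat\partial\theta(z)$, let $r>0$, and let $E\subset Z^*$ be norm closed. Suppose that for every small $\eta>0$ there is an lsc function $\Theta\ge\theta$ on $B(z,r)$ such that $\Theta(z)\le\theta(z)+\eta$ and $\widehat\partial\Theta(x)\subset E$ whenever $\|x-z\|<r$. Then $z^*\in E$.*

*Proof.* Given $\sigma>0$, choose $\rho\in(0,r]$ such that $\theta(x)-\theta(z)-\langle z^*,x-z\rangle\ge-\sigma\rho$ on $B(z,\rho)$. Take $\Theta$ corresponding to some $\eta<\sigma\rho$. The value of $\Theta-z^*$ at $z$ exceeds its infimum on $B(z,\rho)$ by less than $2\sigma\rho$. Lemma 2.1(i) gives $\operatorname{dist}(z^*,E)\le2\sigma$. ∎

**Lemma 2.5.** *Let $\theta$ be real-valued and lsc on a closed ball $U$, and put $h(z):=\inf_{w\in U}\{\theta(w)^++\|z-w\|\}$. Suppose that $B(x,\sigma)\subset U$, $0<h(x)<\sigma$ and $x^*\in\widehat\partial h(x)$. Then there are $w\in B(x,\sigma)$ and $w^*\in\widehat\partial\theta(w)$ such that, with $\alpha:=1/\max\{1,\|w^*\|\}$,*
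$$\|x^*-\alpha w^*\|<\sigma,\qquad\alpha|\theta(w)|<\sigma.$$

*Proof.* Give $Z\times\mathbb R$ the sum norm. Let $d$ be the distance to the closed set $\Omega:=\{(w,s)\in U\times\mathbb R\mid s\ge\theta(w)\}$, so that $h=d(\cdot,0)$. Lemma 2.1(ii), applied to $d+\iota_{Z\times\{0\}}$, gives a point $p$ and $p^*\in\widehat\partial d(p)$ such that
$$d(p)>0,\qquad\|p-(x,0)\|+d(p)<\sigma,$$
and the first component of $p^*$ is within $\sigma/2$ of $x^*$. We have $\|p^*\|=1$, because $d$ is $1$-Lipschitz and $\inf_{B(p,s)}d=d(p)-s$ for $0<s<d(p)$.

For $\omega\in\Omega$, the function $\Theta(p+v):=\|p-\omega\|+\iota_\Omega(\omega+v)$ majorizes $d$. Let $\|p-\omega\|$ approach $d(p)$ and apply Lemma 2.4 with a small $r$. It shows that $p^*$ is a norm limit of Fréchet normals to $\Omega$ at points $(w,s)$ with $\|w-x\|+|s|<\sigma$. Hence there is such a normal $(n^*,-\beta)$ with $\max\{\|n^*\|,\beta\}=1$ and $\|n^*-x^*\|<\sigma$. Necessarily $\beta\ge0$.

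If $\beta>0$, then $s=\theta(w)$, and we take $w^*:=n^*/\beta$, for which $\alpha=\beta$.

If $\beta=0$, then $(n^*,0)$ is also normal to $\Omega$ at $(w,\theta(w))$, since $\Omega+(0,s-\theta(w))\subset\Omega$. Lemma 2.1(iii) gives $w_j\to w$ and $w_j^*\in\widehat\partial\theta(w_j)$ with $\theta(w_j)\to\theta(w)$, $\|w_j^*\|\to\infty$ and $w_j^*/\|w_j^*\|\to n^*$. The pair $(w_j,w_j^*)$ works for large $j$. ∎

**Assumptions.** Let $\bar z\in F$, and let $U$ be a closed ball centered at $\bar z$ on which $f$ is Lipschitz. Each result specifies which of the following it uses. The labels (A1), (A2) and (A4) match those of [15].

- **(A0)** Every $g_t$ is lsc on $U$.
- **(A1)** For some $\ell\ge1$, every $g_t$ is $\ell$-Lipschitz on $U$.
- **(A2)** $\mathcal U$ is a topological space, and $g_i(z,\cdot)$ is usc for all $z\in U$ and all $i$.
- **(A4)** If $z_j\to\bar z$, $u_j\to u\in\mathcal U_i(\bar z)$, and $z_j^*\in\partial_zg_i(z_j,u_j)$ converges weak* to $z^*$, then $z^*\in\partial_zg_i(\bar z,u)$.
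- **(C)** Either $\mathcal U$ is compact, or $\mathcal U$ is sequentially compact and $Z$ is separable.

**Definition 2.1.** The *error bound condition* (EB) holds at $\bar z$ if there is $\kappa>0$ such that $\operatorname{dist}(z,F)\le\kappa\sup_{t\in T}g_t(z)^+$ for all $z$ near $\bar z$.

## 3 Robust fuzzy optimality conditions

We begin with the calculus rule on which the paper rests. Its proof convolves all the functions with a common kernel. The rule holds vacuously for a large constant kernel, and we lower the kernel until the convolution has no effect. The use of an extremal function and a local modification is borrowed from Perron's method for viscosity solutions [10].

**Theorem 3.1.** *Let $S$ be a nonempty topological space. Assume that $S$ is compact, or that $S$ is sequentially compact and $Z$ is separable. Let $h_t:Z\to\mathbb R$, $t\in S$, be $L$-Lipschitz with $L>0$, and let $t\mapsto h_t(z)$ be usc for every $z$. Put $h:=\max_{t\in S}h_t$.*

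*If $z^*\in\widehat\partial h(\bar z)$ and $\varepsilon>0$, then there are a finite set $J\subset S$ and, for each $t\in J$, a weight $\lambda_t>0$, a point $z_t\in B(\bar z,\varepsilon)$ and a subgradient $z_t^*\in\widehat\partial h_t(z_t)$ such that*
$$\sum_{t\in J}\lambda_t=1,\qquad\Big\|z^*-\sum_{t\in J}\lambda_tz_t^*\Big\|<\varepsilon,\qquad h_t(\bar z)\ge h(\bar z)-\varepsilon\quad(t\in J).$$

*Proof.* We may take $\bar z=0$. Replace $S$ by its closed subset $\{t\mid h_t(0)\ge h(0)-\varepsilon\}$; this does not change $h$ near $0$. Let $V$ be the open ball of radius $\varepsilon/2$ about $0$. Choose $M$ with $|h_t|\le M$ on $2V$ for all $t$, and put $R:=2M+L\varepsilon$ and $\delta:=\varepsilon/3$.

Let $A_t:=\bigcup_{x\in2V}\widehat\partial h_t(x)$. For $Q\subset S$, let $C(Q)$ be the set of convex combinations $\sum_{t\in J}\lambda_ta_t$ with $J\subset Q$ finite and $a_t\in A_t$. Each index is thus used at most once. Define the norm closed set
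$$E(Q):=\{x^*\in Z^*\mid\operatorname{dist}(x^*,C(Q))\le2\delta\}.$$
It suffices to prove that $z^*\in E(S)$.

A *kernel* is a usc function $k:V\to\mathbb R$ with $L\|w\|\le k(w)\le R$ for all $w\in V$. For $z\in V$ and a nonempty closed set $Q\subset S$, put
$$h_t^k(z):=\inf_{w\in V}\{h_t(z-w)+k(w)\},\qquad H_Q^k(z):=\max_{t\in Q}h_t^k(z).$$
These functions are $L$-Lipschitz in $z$. The maximum is attained because $h_t^k(z)$, as an infimum of usc functions, is usc in $t$. Call $k$ *admissible* if, for all such $z$ and $Q$,
$$H_Q^k(z)<R-M\quad\Longrightarrow\quad\widehat\partial H_Q^k(z)\subset E(Q). \tag{3.1}$$

The kernel $k\equiv R$ is admissible, since the premise of (3.1) never holds for it. For $k=L\|\cdot\|$ we have $H_S^k=h$ on $V$, and $h(0)\le M<R-M$. It is therefore enough to show that $L\|\cdot\|$ is admissible.

**Step 1: There is a minimal admissible kernel.** Let $\{k_\alpha\}$ be a nonempty chain of admissible kernels. Then $k:=\inf_\alpha k_\alpha$ is a kernel. If $Z$ is separable, countably many of the open sets $\{(w,s)\in V\times\mathbb R\mid s>k_\alpha(w)\}$ have the same union as all of them. In that case we may take the chain to be countable.

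Suppose that $c:=H_Q^k(z)<R-M$. Choose $r>0$ with $B(z,r)\subset V$ and $c+Lr<R-M$, and let $0<\eta<R-M-c-Lr$. Since $h_t^k=\inf_\alpha h_t^{k_\alpha}$, the open sets
$$\{t\in S\mid h_t^{k_\alpha}(z)<c+\eta\}$$
form a chain covering $Q$. By compactness, or by countable compactness in the separable case, one of them contains $Q$.

For that $\alpha$, the function $\Theta:=H_Q^{k_\alpha}$ majorizes $H_Q^k$ and satisfies $\Theta(z)<c+\eta$. It stays below $R-M$ on $B(z,r)$, so its Fréchet subgradients there belong to $E(Q)$. Lemma 2.4 shows that $k$ satisfies (3.1). Zorn's lemma now gives a minimal admissible kernel, which we denote by $k$ from here on.

**Step 2: Lowering the kernel.** Suppose that $k\ne L\|\cdot\|$. Apply Lemma 2.1(i) to the lsc function $-k$ on a small ball about a point where $k>L\|\cdot\|$. We obtain $w_0\in V$ and $a\in Z^*$ with $k(w_0)>L\|w_0\|$ and $-a\in\widehat\partial(-k)(w_0)$.

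Choose $r>0$ so small that $B(w_0,3r)\subset V$ and, on this ball,
$$k(w)\le k(w_0)+\langle a,w-w_0\rangle+\tfrac\delta2\|w-w_0\|,$$
$$q(w):=k(w_0)+\langle a,w-w_0\rangle+\delta\|w-w_0\|-\tfrac{\delta r}2\ \ge\ L\|w\|.$$
Let $k':=\min\{k,q\}$ where $\|w-w_0\|<3r$, and $k':=k$ elsewhere. Then $k'$ is a kernel and $k'\le k$. The set $W:=\{k'<k\}$ contains $w_0$ and lies in $B(w_0,r)$. Since $k'=q$ on $W$,
$$k'(w+v)\le q(w+v)\le k'(w)+\langle a,v\rangle+\delta\|v\|\qquad(w\in W,\ \|v\|\le r). \tag{3.2}$$

Put $m_t(z):=\inf_{w\in W}\{h_t(z-w)+k'(w)\}$, which is usc in $t$. We have
$$h_t^{k'}=\min\{h_t^k,m_t\}. \tag{3.3}$$
Testing the infimum $h_t^{k'}(z+v)$ at the points $w+v$, $w\in W$, and using (3.2), we get
$$h_t^{k'}(z+v)\le m_t(z)+\langle a,v\rangle+\delta\|v\|\qquad(z,z+v\in V,\ \|v\|\le r). \tag{3.4}$$

We also claim that, for $s\in S$ and $z\in V$,
$$h_s^{k'}(z)=m_s(z)\quad\Longrightarrow\quad\operatorname{dist}(a,A_s)\le\delta. \tag{3.5}$$
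Given $\eta>0$, choose $w\in W$ such that $x:=z-w$ satisfies $h_s(x)+k'(w)<h_s^{k'}(z)+\eta r$. For $\|v\|\le r$, (3.2) gives
$$h_s^{k'}(z)\le h_s(x+v)+k'(w-v)\le h_s(x+v)+k'(w)-\langle a,v\rangle+\delta r.$$
So the value of $h_s-a$ at $x$ exceeds its infimum on $B(x,r)\subset2V$ by less than $(\delta+\eta)r$. Lemma 2.1(i) yields $\operatorname{dist}(a,A_s)\le\delta+\eta$, and (3.5) follows.

**Step 3: The kernel $k'$ is admissible.** Let $c:=H_Q^{k'}(z)<R-M$ and $x^*\in\widehat\partial H_Q^{k'}(z)$. There are two possibilities.

*Case 1: $H_Q^k(z)=c$.* Then $H_Q^k$ majorizes $H_Q^{k'}$ and agrees with it at $z$. Hence $x^*\in\widehat\partial H_Q^k(z)\subset E(Q)$.

*Case 2: $h_s^k(z)>c$ for some $s\in Q$.* By (3.3), $m_s(z)=h_s^{k'}(z)\le c$. Thus $\operatorname{dist}(a,A_s)\le\delta$ by (3.5). Choose $r'\in(0,r]$ with $B(z,r')\subset V$ and $c+Lr'<R-M$. For $\eta>0$ put
$$Q':=\{t\in Q\mid m_t(z)\ge c+\eta\}.$$
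This set is closed and does not contain $s$. By (3.3), $h_t^k(z)\le c$ for every $t\in Q'$. Define
$$\Theta(x):=\max\big\{H_{Q'}^k(x),\ c+\eta+\langle a,x-z\rangle+\delta\|x-z\|\big\},$$
omitting the first entry if $Q'=\emptyset$. Then $\Theta(z)=c+\eta$. On $B(z,r')$, the first entry majorizes $h_t^{k'}$ for $t\in Q'$, and by (3.4) the second does so for $t\in Q\setminus Q'$. Hence $\Theta\ge H_Q^{k'}$ on this ball.

On the same ball $H_{Q'}^k<R-M$, so the Fréchet subgradients of the first entry lie in $E(Q')$. Those of the second entry are within $\delta$ of $a$, and hence at distance at most $2\delta$ from $A_s$. Since $s\in Q\setminus Q'$, any convex combination of one vector of each kind belongs to $E(Q)$. By Lemma 2.3, $\widehat\partial\Theta(x)\subset E(Q)$ whenever $\|x-z\|<r'$. The radius $r'$ does not depend on $\eta$, so Lemma 2.4 gives $x^*\in E(Q)$.

Thus $k'$ is admissible, which contradicts the minimality of $k$. Therefore $k=L\|\cdot\|$, as required. ∎

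We can now state the main result.

**Theorem 3.2.** *Let $\bar z\in\mathcal S^w(RP)$, and suppose that (A0), (A2) and (C) hold.*

(i) *For every $\varepsilon>0$ there are $y^*\in K^+$, a finite set $J\subset T$, multipliers $\mu_t>0$, points $\hat z,z_0,z_t\in B(\bar z,\varepsilon)$, and subgradients $z_0^*\in\widehat\partial\langle y^*,f\rangle(z_0)$ and $z_t^*\in\widehat\partial g_t(z_t)$, $t\in J$, such that*
$$\left\{\begin{aligned}&\Big\|z_0^*+\sum_{t\in J}\mu_tz_t^*\Big\|\le\varepsilon,\qquad\sum_{t\in J}\mu_t|g_t(z_t)|\le\varepsilon,\\&\|y^*\|+\sum_{t\in J}\mu_t\max\{1,\|z_t^*\|\}=1,\qquad g_t(\hat z)>0\quad(t\in J).\end{aligned}\right. \tag{3.6}$$

(ii) *Under (A1), one can require in addition that $g_t(z_t)>0$ for all $t\in J$.*

(iii) *Under (A1) and (EB), one can further require that $\|y^*\|\ge c$, where $c>0$ does not depend on $\varepsilon$.*

*Proof.* Fix $y_0\in Y$ with $B(y_0,1)\subset K$. Then
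$$\|y^*\|\le\langle y^*,y_0\rangle\le\|y_0\|\,\|y^*\|\qquad(y^*\in K^+). \tag{3.7}$$
The set $\Delta:=\{y^*\in K^+\mid\langle y^*,y_0\rangle=1\}$ is nonempty, convex and weak* compact. Its support function $\xi$ is the scalarizing function of [7]. By separation, $\xi(y)\ge0$ for $y\notin-\operatorname{int}K$. Hence $\varphi:=\xi(f(\cdot)-f(\bar z))$ is nonnegative on $F$ and vanishes at $\bar z$. We redefine $\varphi$ outside $U$ so that it is Lipschitz on $Z$.

Take $\ell:=1$ when proving (i), and take $\ell$ from (A1) otherwise. Define
$$h_t(z):=\inf_{w\in U}\{g_t(w)^++\ell\|z-w\|\},\qquad H:=\sup_{t\in T}h_t. \tag{3.8}$$
The functions $h_t$ are nonnegative and $\ell$-Lipschitz, vanish at $\bar z$, and are usc in $t$. For $z\in U$, (A0) shows that $h_t(z)>0$ exactly when $g_t(z)>0$. Under (A1) we have $h_t=g_t^+$ on $U$.

Let $\sigma>0$ be small. We first find a finite set $J\subset T$, weights $\lambda_0\ge0$ and $\lambda_t>0$ with sum one, points $\hat z,x_0,x_t\in B(\bar z,\sigma)$, and subgradients $x_0^*\in\widehat\partial\varphi(x_0)$ and $x_t^*\in\widehat\partial h_t(x_t)$ such that
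$$\Big\|\lambda_0x_0^*+\sum_{t\in J}\lambda_tx_t^*\Big\|\le\sigma,\qquad h_t(\hat z)>0,\quad h_t(x_t)>0\quad(t\in J). \tag{3.9}$$

**Case 1: Assertions (i) and (ii).** As in Clarke's proof of the multiplier rule [4, Theorem 6.1.1], consider $h:=\max\{\varphi+\sigma^2/8,H\}$. It is positive on $U$, and $h(\bar z)=\sigma^2/8$. By Lemma 2.1(i), $h$ has a Fréchet subgradient of norm at most $\sigma/2$ at some $\hat z\in B(\bar z,\sigma/2)$.

Add to $T$ an isolated index for the function $\varphi+\sigma^2/8$. Apply Theorem 3.1 at $\hat z$ with a tolerance smaller than $\sigma/2$ and $h(\hat z)/(1+\ell)$. This gives (3.9). If the added index is not selected, put $\lambda_0:=0$ and let $x_0^*$ be any Fréchet subgradient of $\varphi$ at a point of $B(\bar z,\sigma)$.

**Case 2: Assertion (iii).** By (EB) and the Lipschitz continuity of $\varphi$, there is $\tau>0$ with $\varphi+\tau H\ge0$ near $\bar z$. Put $\eta:=\sigma^2/(32\tau)$ and $h:=\max\{\eta,H\}$. The function $\varphi+\tau h$ is nonnegative near $\bar z$ and equals $\sigma^2/32$ at $\bar z$. Lemma 2.1(i) and (ii) give $x_0,\hat z\in B(\bar z,\sigma/2)$, $x_0^*\in\widehat\partial\varphi(x_0)$ and $b\in\widehat\partial h(\hat z)$ with $\|x_0^*+\tau b\|\le\sigma/2$.

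Add to $T$ an isolated index for the constant $\eta$. Apply Theorem 3.1 to $b$ with a tolerance smaller than $\sigma/2$, $\sigma/(2\tau)$ and $\eta/(1+\ell)$. The constant contributes only the zero subgradient. We obtain $\|x_0^*+\tau\sum_{t\in J}\lambda_t'x_t^*\|\le\sigma$, where $J\subset T$ and $\sum_{t\in J}\lambda_t'\le1$. Division by $1+\tau\sum_{t\in J}\lambda_t'$ gives (3.9) with $\lambda_0\ge1/(1+\tau)$.

We now return to the original data. Lemma 2.3 gives $\bar y^*\in\Delta$, $z_0\in B(\bar z,2\sigma)$ and $v^*\in\widehat\partial\langle\bar y^*,f\rangle(z_0)$ with $\|v^*-x_0^*\|\le\sigma$.

For (i), we have $0<h_t(x_t)\le\sigma$. Lemma 2.5 gives $z_t\in B(\bar z,3\sigma)$ and $z_t^*\in\widehat\partial g_t(z_t)$ such that, with $\alpha_t:=1/\max\{1,\|z_t^*\|\}$,
$$\|x_t^*-\alpha_tz_t^*\|<2\sigma,\qquad\alpha_t|g_t(z_t)|<2\sigma.$$
For (ii) and (iii), $h_t=g_t$ near $x_t$. We take $z_t:=x_t$, $z_t^*:=x_t^*$ and $\alpha_t:=1$, so that $0<g_t(z_t)\le\ell\sigma$.

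In every case, (3.7) shows that
$$N:=\lambda_0\|\bar y^*\|+\sum_{t\in J}\lambda_t\alpha_t\max\{1,\|z_t^*\|\}$$
lies in $[1/\|y_0\|,\ell]$. Put $y^*:=\lambda_0\bar y^*/N$, $z_0^*:=\lambda_0v^*/N$ and $\mu_t:=\lambda_t\alpha_t/N$. Both errors in the first line of (3.6) are at most $3\ell\|y_0\|\sigma$, so (3.6) holds for small $\sigma$. In Case 2 we also have $\|y^*\|\ge1/((1+\tau)\ell\|y_0\|)$. ∎

Theorem 3.1 also gives a criterion for (EB) that involves no weak* closure.

**Corollary 3.3.** *Let (A1), (A2) and (C) hold at $\bar z\in F$. Suppose that for some $\gamma>0$, every finite convex combination $\sum_{t\in J}\lambda_tz_t^*$ with $z_t\in B(\bar z,\gamma)$, $g_t(z_t)>0$ and $z_t^*\in\widehat\partial g_t(z_t)$ has norm at least $\gamma$. Then (EB) holds at $\bar z$.*

*Proof.* Let $H$ be as in (3.8). By Theorem 3.1, the Fréchet subgradients of $H$ at infeasible points near $\bar z$ have norm at least $\gamma$. Suppose that $z$ is near $\bar z$ and $2H(z)/\gamma<\rho<\operatorname{dist}(z,F)$. Lemma 2.1(i) on $B(z,\rho)$ gives such a subgradient of norm at most $\gamma/2$, a contradiction. So (EB) holds with $\kappa=2/\gamma$. ∎

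**Remark 3.1.**

(i) Theorem 3.1 has the form of [13, Theorem 3.1(ii)] and [14, Corollary 3.9], with a norm ball in place of a weak* neighborhood. Those results allow any index set. Example 3.2 shows that the norm version does not.

(ii) A norm estimate appears in [14, Proposition 3.6] for increasing families, under the assumption that an infimum and a supremum can be interchanged. No such assumption is made here.

(iii) For linear $h_t$, Theorem 3.1 recovers the known fact that the weak* closed and norm closed convex hulls of a weak* compact subset of $Z^*$ coincide; see [8].

In the following two examples, $Y=\mathbb R$, $K=\mathbb R_+$ and $n=1$. The first shows that Theorem 3.2 excludes points that its weak* counterpart accepts, even for smooth data.

**Example 3.1.** Let $Z=c_0$, let $\mathcal U=\{2,3,\dots\}\cup\{\infty\}$ be the one-point compactification, and put
$$f(z):=z_1,\qquad g(z,j):=z_1+\tfrac2j\sin\big(j(z_j-z_1)\big),\qquad g(z,\infty):=z_1.$$
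Then (A1), (A2) and (C) hold at $\bar z=0$. With $e_j$ denoting the unit vectors,
$$\nabla_zg(z,j)=e_1+2\cos\big(j(z_j-z_1)\big)(e_j-e_1).$$
At $z=j^{-2}e_j$ we have $g(z,j)>0$, and $\nabla f(z)+\nabla_zg(z,j)\to0$ weak* as $j\to\infty$. So the weak* version of (3.6) holds at $0$, with $y^*$ bounded away from zero.

On the other hand, every gradient of $f$ or of $g(\cdot,u)$ has coordinate sum $1$ and norm at most $5$. The residual in (3.6) is therefore at least $y^*+\sum_t\mu_t\ge1/5$, and Theorem 3.2 shows that $0$ is not a solution. Corollary 3.3 also applies, although $0\in\mathrm{cl}^*\mathrm{co}\{\nabla_zg(0,u)\mid u\in\mathcal U\}$.

**Example 3.2.** Let $S$ be a compact Hausdorff space, let $\mathcal U\subset S$ be dense, and let $P$ be a Radon probability measure on $S$ with no atom in $\mathcal U$. On $Z=C(S)$ put $g(z,u):=z(u)$ and $f(z):=-\int z\,dP$. Then $0$ solves (RP), and (A1) and (A2) hold. However, with $\delta_u$ the Dirac measure,
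$$\Big\|-y^*P+\sum_u\mu_u\delta_u\Big\|=y^*+\sum_u\mu_u,$$
so (3.6) fails for $\varepsilon<1$. Three choices show the role of the hypotheses.

- Take $S=\mathcal U=[0,1]$ and Lebesgue measure. Only the Asplund property is missing.
- Take $S=[0,\omega]$, $\mathcal U=[0,\omega)$ and $P=\delta_\omega$. Then $Z$ is separable and Asplund, but $\mathcal U$ is not sequentially compact.
- Take $S=[0,\omega_1]$, $\mathcal U=[0,\omega_1)$ and $P=\delta_{\omega_1}$. Then $\mathcal U$ is sequentially compact, and $Z$ is Asplund because $S$ is scattered. Thus separability cannot be deleted from (C).

## 4 Robust necessary and sufficient optimality conditions

We turn to conditions at the solution itself. Under (A1), we use two subsets of the ball of radius $\ell$ in $Z^*$.

- The *outer limiting subdifferential* $\partial^>g_t(\bar z)$ (cf. [9]) consists of the weak* limits of sequences $z_j^*\in\widehat\partial g_t(z_j)$ with $z_j\to\bar z$ and $g_t(z_j)>0$.
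- The set $\Gamma(\bar z)$ consists of the weak* limits of sequences $z_j^*\in\widehat\partial g_{t_j}(z_j)$ with $z_j\to\bar z$, $g_{t_j}(z_j)>0$ and *pairwise distinct* indices $t_j$.

The set $\partial^>g_t(\bar z)$ is contained in $\partial g_t(\bar z)$, and it is empty unless $g_t(\bar z)=0$.

**Theorem 4.1.** *Let $\mathcal U$ be an arbitrary nonempty set, let $\bar z\in\mathcal S^w(RP)$, and suppose that (A1) holds. Then there are $y^*\in K^+$, $\nu\ge0$ and $\mu_t\ge0$, $t\in T$, such that*
$$\left\{\begin{aligned}&0\in D_N^*f(\bar z)(y^*)+\sum_{t\in T}\mu_t\,\partial^>g_t(\bar z)+\nu\,\mathrm{cl}^*\mathrm{co}\,\Gamma(\bar z),\\&\|y^*\|+\sum_{t\in T}\mu_t+\nu=1,\qquad\mu_tg_t(\bar z)=0\quad(t\in T).\end{aligned}\right. \tag{4.1}$$
*Terms with a zero multiplier are omitted, including the first one if $y^*=0$. The series takes one subgradient for each remaining $t$ and converges absolutely. If (EB) holds at $\bar z$, then (4.1) holds with $y^*\ne0$.*

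*Proof.* We compactify the index set, as is done for convex functions in [5]. Give $\mathcal U$ the discrete topology and let $\beta\mathcal U$ be its Stone–Čech compactification. Then $\beta T=\{1,\dots,n\}\times\beta\mathcal U$ is the space of ultrafilters on $T$.

The functions in (3.8) satisfy $0\le h_t(z)\le\ell\|z-\bar z\|$. Hence $h_p(z):=\lim_{t\to p}h_t(z)$ is defined for all $p\in\beta T$. It is $\ell$-Lipschitz in $z$ and continuous in $p$. The constraints $h_p\le0$, $p\in\beta T$, define the set $F\cap U$, and they satisfy (EB) if the original constraints do.

Apply Theorem 3.2(ii), or (iii) under (EB), to these constraints with $\varepsilon=1/j$. Divide the multipliers by $\langle y^*,y_0\rangle+\sum_p\mu_p$, which lies in $[1/\ell,\|y_0\|]$ by (3.7). We obtain $y_j^*\in K^+$, finitely supported weights $\mu_p^j\ge0$, and subgradients $v_j^*\in\widehat\partial\langle y_j^*,f\rangle(z_j)$ and $a_p^j\in\widehat\partial h_p(z_p^j)$ with
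$$\Big\|v_j^*+\sum_p\mu_p^ja_p^j\Big\|\le\frac\ell j,\qquad\langle y_j^*,y_0\rangle+\sum_p\mu_p^j=1. \tag{4.2}$$
All the points lie in $B(\bar z,1/j)$, and $h_p(z_p^j)>0$ when $\mu_p^j>0$. For the other $p$ we set $a_p^j:=0$.

Only countably many $t\in T$ occur in (4.2). Along a diagonal subsequence we have $\mu_t^j\to\mu_t$ for all $t\in T$, and
$$y_j^*\to y^*\in K^+,\qquad v_j^*\to v^*,\qquad a_t^j\to a_t$$
in the weak* topologies. Lemma 2.2(i) gives $v^*\in D_N^*f(\bar z)(y^*)$. If $y^*=0$, then $\|y_j^*\|\to0$ by (3.7), and so $v^*=0$. Under (EB) this cannot happen, since $\|y_j^*\|\ge c/\|y_0\|$. If $\mu_t>0$, then $a_t\in\partial^>g_t(\bar z)$ and $g_t(\bar z)=0$. Put
$$\nu:=1-\langle y^*,y_0\rangle-\sum_{t\in T}\mu_t\ge0,\qquad r^*:=-v^*-\sum_{t\in T}\mu_ta_t.$$

It remains to identify $r^*$. Fix $x\in Z$ and a real number $\gamma>\sup\{\langle a,x\rangle\mid a\in\Gamma(\bar z)\}$, where $\sup\emptyset=-\infty$. There are a finite set $J_0\subset T$ and $\rho>0$ with $B(\bar z,\rho)\subset U$ such that
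$$\langle a,x\rangle\le\gamma\quad\text{whenever}\quad\|z-\bar z\|<\rho,\ \ h_p(z)>0,\ \ a\in\widehat\partial h_p(z), \tag{4.3}$$
for every $p\in T\setminus J_0$. Otherwise we could choose violating subgradients with distinct indices at points tending to $\bar z$. A weak* convergent subsequence would give $a\in\Gamma(\bar z)$ with $\langle a,x\rangle\ge\gamma$.

Property (4.3) also holds for $p\in\beta T\setminus T$. Indeed, let $z$ and $a$ be as in (4.3). Take an open ball $O\subset B(\bar z,\rho)$ about $z$ of radius less than $h_p(z)/(2\ell)$. The set $\{t\in T\setminus J_0\mid h_t(z)>h_p(z)/2\}$ belongs to the ultrafilter $p$, and $h_t>0$ on $O$ for each $t$ in this set. For these $t$, Lemma 2.1(iv) gives
$$h_t(z+sx)-h_t(z)\le\gamma s\qquad(s>0,\ z+sx\in O).$$
The same inequality holds for $h_p$ in the limit, whence $\langle a,x\rangle\le\gamma$.

For a finite set $J$ with $J_0\subset J\subset T$ and for large $j$, (4.2) and (4.3) give
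$$\Big\langle-v_j^*-\sum_{t\in J}\mu_t^ja_t^j,\,x\Big\rangle\le\gamma\Big(1-\langle y_j^*,y_0\rangle-\sum_{t\in J}\mu_t^j\Big)+\frac{\ell\|x\|}j.$$
Let $j\to\infty$ and then let $J$ increase. We get $\langle r^*,x\rangle\le\gamma\nu$.

If $\nu=0$, this forces $r^*=0$. If $\nu>0$, it shows that $\Gamma(\bar z)\ne\emptyset$ and, by separation, that $r^*/\nu\in\mathrm{cl}^*\mathrm{co}\,\Gamma(\bar z)$. The multipliers $y^*$, $\mu_t$ and $\nu$ are not all zero, so a rescaling gives (4.1). ∎

**Corollary 4.2.** *Let $\mathcal U$ be sequentially compact, and let (A1), (A2) and (A4) hold at $\bar z\in F$. Then (4.1) implies (1.1) with $D_N^*f(\bar z)(y^*)$ in place of $\partial\langle y^*,f\rangle(\bar z)$. If $f$ is strictly Lipschitzian at $\bar z$, it implies (1.1) itself.*

*Proof.* Consider a sequence defining an element $a\in\Gamma(\bar z)$. Along a subsequence, $t_j=(i,u_j)$ with $i$ fixed and $u_j\to u$. By (A1) and (A2),
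$$0\ge g_i(\bar z,u)\ge\limsup_jg_i(\bar z,u_j)\ge0.$$
Hence $u\in\mathcal U_i(\bar z)$, and (A4) gives $a\in\partial_zg_i(\bar z,u)$.

Put $G_i:=\mathrm{cl}^*\mathrm{co}\bigcup\{\partial_zg_i(\bar z,u)\mid g_i(\bar z,u)=0\}$. These sets are convex and weak* compact, so $\mathrm{cl}^*\mathrm{co}\,\Gamma(\bar z)\subset\mathrm{co}\bigcup_iG_i$. The element of the last term in (4.1) therefore lies in $\sum_i\nu_iG_i$ for some $\nu_i\ge0$ with sum $\nu$. Now take $\mu_i:=\nu_i+\sum_u\mu_{(i,u)}$. If $\mu_i>0$, then $G_i\ne\emptyset$ and $\max_ug_i(\bar z,u)=0$. The final assertion follows from Lemma 2.2(ii). ∎

The implication cannot be reversed, even in finite dimensions.

**Example 4.1.** Let $Y=\mathbb R$, $K=\mathbb R_+$ and $n=1$. In both problems below, the hypotheses of Corollary 4.2 hold at the origin, and (1.1) holds there with $y^*=\mu_1=1/2$. In neither is the origin a solution.

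(a) Take $Z=\mathbb R^2$, $\mathcal U=\{0\}\cup[1,2]$, $f(z)=z_2$ and $g(z,u)=-|z_1|-z_2-u$. Only $u=0$ is active, its outer limiting subdifferential is $\{(\pm1,-1)\}$, and $\Gamma(0)=\emptyset$. So (4.1) fails.

(b) Take $Z=\mathbb R$, $\mathcal U=[0,1]$, $f(z)=z$ and $g(z,u)=(1+u)\theta(z)$. Here $\theta(z)=z$ for $z\ge0$, and $\theta(z)=-\operatorname{dist}(z,\{-1/j\mid j\in\mathbb N\})$ for $z<0$. Then $\partial\theta(0)=[-1,1]$, while $\Gamma(0)$ and all the sets $\partial^>g_t(0)$ lie in $[1,2]$. Again (4.1) fails.

**Remark 4.1.** Two points of [15, Theorem 3.2] need adjustment, which explains the form of Theorem 4.1.

(i) The coderivative cannot always be scalarized. Let $Z=\mathbb R$, $Y=\mathbb R\times c_0(\mathbb Z)$, $K=\{(s,y)\mid s\ge\|y\|\}$, $g\equiv-1$, and $f(z)=(z,\phi(z))$, where
$$\phi_j(z):=4\operatorname{dist}\big(|z|,\mathbb R\setminus(2^{j-1},2^{j+1})\big).$$
The map $f$ is Lipschitz. For $z\ne0$, choosing $j$ with $\frac23\,2^j\le|z|\le\frac43\,2^j$ shows that $\|\phi(z)\|\ge|z|$. Hence $0\in\mathcal S^w(RP)$.

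Let $y^*=(\rho,\eta)\in K^+$, so that $\rho\ge\|\eta\|_1$. The Lipschitz constant of $\langle\eta,\phi\rangle$ on $[-2^{-m},2^{-m}]$ is at most $4\sum_{j\le-m}|\eta_j|$, which tends to $0$. Thus $\partial\langle y^*,f\rangle(0)=\{\rho\}$, and (1.1) forces all multipliers to vanish.

(ii) In the setting of Corollary 4.2, the joint condition $0\notin\mathrm{co}\bigcup_iG_i$ forces $y^*\ne0$ in (4.1). The qualification in [15] is imposed on each $i$ separately, which is not enough when $n\ge2$. An example is $f(z)=z_1$ with the constraints $z_1^2\pm z_2\le0$ on $\mathbb R^2$.

We close with a converse. Following [15], $f$ is *pseudo convex* at $\bar z$ if, for all $y^*\in K^+$ and $z\in Z$, the inequality $\langle y^*,f(z)-f(\bar z)\rangle<0$ implies $\langle v^*,z-\bar z\rangle<0$ for every $v^*\in\partial\langle y^*,f\rangle(\bar z)$.

**Theorem 4.3.** *Let (A1) and (EB) hold at $\bar z\in F$. Suppose that every $g_t$ is quasiconvex, and that $f$ is strictly Lipschitzian and pseudo convex at $\bar z$. Then $\bar z\in\mathcal S^w(RP)$ if and only if (4.1) holds with $y^*\ne0$.*

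*Proof.* Necessity is part of Theorem 4.1. For sufficiency, let $z\in F$. If $g_t(x)>0$, quasiconvexity gives $g_t\le g_t(x)$ on $[x,z]$. Hence $\langle x^*,z-x\rangle\le0$ for all $x^*\in\widehat\partial g_t(x)$. In the limit, $\langle a,z-\bar z\rangle\le0$ for every $a$ in $\partial^>g_t(\bar z)$ or in $\mathrm{cl}^*\mathrm{co}\,\Gamma(\bar z)$.

By (4.1) and Lemma 2.2(ii), some $v^*\in\partial\langle y^*,f\rangle(\bar z)$ satisfies $\langle v^*,z-\bar z\rangle\ge0$. Pseudo convexity gives $\langle y^*,f(z)-f(\bar z)\rangle\ge0$. Since $y^*\in K^+\setminus\{0\}$, we conclude that $f(z)-f(\bar z)\notin-\operatorname{int}K$. ∎
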